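# Worst-case success probability of the randomly started canonical dual algorithm for box constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing, Fang, Sheu and Wang proposed restarting their canonical dual algorithm from random points in order to reach a global minimizer of a quadratic program. We determine how well this works in the worst case over the $n$-dimensional unit box, up to factors $e^{O(n)}$. From a uniformly distributed feasible start, the probability of converging to the optimal value is $n^{-n/3}$ for concave objectives and $n^{-n/2}$ for objectives with an optimal vertex, whatever the dual parameter. Restarting can therefore be superexponentially slower than enumerating the vertices. For concave objectives we also obtain matching bounds as a function of the condition number, the dual parameter and the amount by which the sampling box exceeds the feasible box. For general quadratic objectives and $n\ge4$, the worst-case probability is zero under every starting distribution that is independent of the objective.

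**Keywords:** Quadratic programming; Global optimization; Canonical duality theory; Proximal point method; Multistart

## 1. Introduction

Consider the linearly constrained quadratic program

$$
Z_0\equiv\min\ p(x)=\tfrac12x^TQx+f^Tx\qquad\text{s.t.}\quad x\in P=\{x\in R^n\mid Ax\le b\}. \tag{1}
$$

We suppose that the minimum is attained and that the least eigenvalue $\lambda_0$ of the symmetric matrix $Q$ is negative. Our main subject is the box constrained problem (BQP), in which $P$ is $C=[0,1]^n$. This case contains max-cut and is NP-hard even when $p$ is concave; see [2].

Xing et al. [11] introduced an iterative canonical-duality-based algorithm (ICDA) for problem (1). It depends on a parameter $\bar\lambda>|\lambda_0|$ and a possibly infeasible starting point. They drew starting points uniformly from a box and observed that the frequency of finding a global minimizer varies with $\bar\lambda$ and with the size of that box. They also argued that the large steps of ICDA are an advantage over gradient steps. No bound on the probability of success was given.

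ICDA coincides with the proximal point method [9] and with the proximal DC algorithm of Pham Dinh et al. [7]. The closest earlier result is due to Cuong et al. [3]. Besides proving R-linear convergence to a Karush–Kuhn–Tucker (KKT) point, they showed that a locally unique solution attracts some neighborhood of itself when $\bar\lambda>\|Q\|$. Le Thi et al. [6] had proved such a statement for the projection DC algorithm. These neighborhoods depend on the objective. For a related differential equation, Thieu [10] recently bounded the distance to a global minimizer, with a factor that grows exponentially in time when $\lambda_0<0$.

The role of regions of attraction in multistart methods is classical [8], and Kryzhanovsky et al. [5] related their size to the depth of a minimum in a Hopfield model. The hardness result of Fearnley et al. [4] concerns the different task of computing any KKT point. We know of no earlier determination of the worst-case volume of the region that leads to the global optimum of (BQP).

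Here we determine that volume up to factors $e^{O(n)}$. Write $\bar\lambda=\Lambda|\lambda_0|$ with $\Lambda>1$, and call a start successful if the objective values converge to $Z_0$. For a uniform start in $C$, Theorems 1–3 give the following orders.

| Objectives on $C$ | Parameter | Worst-case success probability |
|---|---|---|
| concave, condition number at most a fixed $\kappa>1$ | $\Lambda$ fixed | $e^{-O(n)}$ |
| concave, condition number at most a fixed $\kappa>1$ | $\Lambda\ge n^{1/4}$ | $n^{-n/4}$ |
| concave | any $\Lambda$ | $n^{-n/3}$ |
| with an optimal vertex | any $\Lambda$ | $n^{-n/2}$ |
| arbitrary, $n\ge4$ | any $\Lambda$ | $0$ |

The first three rows follow from one formula, which also covers enlarged sampling boxes. In addition, we exhibit concave problems of fixed condition number on which ICDA with fixed $\Lambda$ is superexponentially more likely to succeed than gradient projection under any step size rule.

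Section 2 gives the properties of a canonical dual step that we need. Section 3 finds sets of starting points that succeed for every objective in a class. Section 4 constructs the matching examples and proves the theorems. Consequences and open issues appear in Section 5.

## 2. Canonical dual steps

Let $x^k\in R^n$ and $g^k=Qx^k+f$. ICDA takes a maximizer $\bar\sigma\ge0$ of the restricted canonical dual function, which up to a constant is

$$
-\tfrac12(g^k+A^T\sigma)^T(\bar\lambda I+Q)^{-1}(g^k+A^T\sigma)-\sigma^T(b-Ax^k).
$$

It then sets $x^{k+1}=x^k-(\bar\lambda I+Q)^{-1}(g^k+A^T\bar\sigma)$. If the algorithm stops, we continue the sequence as a constant.

Let $N_P(x)$ denote the normal cone and $\Pi$ the Euclidean projection onto $P$. Applied to a scalar, $\Pi$ means projection onto $[0,1]$. The all-ones vector is $\mathbf 1$.

**Lemma 1.** *With $\tau_k=1/\bar\lambda$, the iterates of ICDA satisfy*

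$$
x^{k+1}=\arg\min_{x\in P}\ \tau_kp(x)+\tfrac12\|x-x^k\|^2. \tag{2}
$$

*Equivalently, $x^{k+1}$ is the unique solution of*

$$
x^{k+1}=\Pi\big(x^k-\tau_k\nabla p(x^{k+1})\big). \tag{3}
$$

**Proof.** Optimality of $\bar\sigma$ gives $Ax^{k+1}\le b$ and $\bar\sigma^T(Ax^{k+1}-b)=0$; see [11, Eq. (19)]. The definition of $x^{k+1}$ gives $\nabla p(x^{k+1})+\bar\lambda(x^{k+1}-x^k)+A^T\bar\sigma=0$. After scaling, these are the KKT conditions of the strongly convex problem (2). They say that $x^k-x^{k+1}-\tau_k\nabla p(x^{k+1})\in N_P(x^{k+1})$, which is (3). $\square$

A *run* is any sequence satisfying (2) with $0<\tau_k<1/|\lambda_0|$. Thus a run may change its dual parameter at every iteration. A sequence *succeeds* if $p(x^k)\to Z_0$.

We use two classes of instances of (BQP), both with $\lambda_0<0$.

- For $1\le\kappa\le\infty$, the class $\mathcal C_n(\kappa)$ consists of the instances whose Hessian has all eigenvalues in $[\lambda_0,\lambda_0/\kappa]$. Thus $\mathcal C_n(\infty)$ contains all concave instances.
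- The class $\mathcal V_n$ consists of the instances with an optimal vertex. It contains $\mathcal C_n(\infty)$ and, more generally, all instances with $Q_{ii}\le0$ for every $i$.

For a class $\mathcal A$, $\Lambda>1$ and $\beta\ge0$, define

$$
S(\mathcal A,\Lambda,\beta)=\inf_{p\in\mathcal A}\ \Pr\{\text{ICDA with }\bar\lambda=\Lambda|\lambda_0|\text{ succeeds}\},
$$

where $x^0$ is uniform on $[-\beta,1+\beta]^n$.

Testing a proximal step against a subgradient of an auxiliary convex function is standard for monotone operators [1]. We need a local version for nonconvex $p$.

**Lemma 2.** *Let $V:R^n\to[0,\infty)$ be convex and let $\ell,\delta>0$. Suppose that at each $x\in P$ with $V(x)\le\ell$, there is a subgradient $\xi$ of $V$ such that*

$$
\xi^T\nu\ge0\ \text{ for all }\nu\in N_P(x),\qquad \xi^T\nabla p(x)\ge\delta\,(p(x)-Z_0). \tag{4}
$$

*Then, for every $\bar\lambda>|\lambda_0|$, ICDA succeeds from every $x^0\in P$ with $V(x^0)<\ell$.*

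**Proof.** Suppose $x^k\in P$ and $V(x^k)<\ell$. For $\tau\in[0,1/\bar\lambda]$, let $x(\tau)$ solve (2) with $\tau$ in place of $\tau_k$. These problems are uniformly strongly convex, so $x(\tau)$ is continuous. Moreover, $x(0)=x^k$ and

$$
x^k-x(\tau)\in\tau\nabla p(x(\tau))+N_P(x(\tau)).
$$

Whenever $V(x(\tau))\le\ell$, the subgradient inequality and (4) give

$$
V(x^k)\ge V(x(\tau))+\tau\delta\,\big(p(x(\tau))-Z_0\big)\ge V(x(\tau)). \tag{5}
$$

Hence $V(x(\tau))$ never equals $\ell$, and by continuity it stays below $\ell$. By induction, (5) holds with $\tau=1/\bar\lambda$ for all $k$. Summation gives $\sum_k(p(x^{k+1})-Z_0)<\infty$. $\square$

## 3. Starting points that always succeed

The first guarantee holds for any polyhedron and does not involve the coefficients of $p$.

**Lemma 3.** *Let $x^*$ be a global minimizer of problem (1). Let $R\in(0,\infty]$ be the least distance from $x^*$ to the hyperplane of a constraint that is inactive at $x^*$. For every $\bar\lambda>|\lambda_0|$, ICDA succeeds from every $x^0\in P$ with $\|x^0-x^*\|<R/2$.*

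**Proof.** Choose $d>\|x^0-x^*\|$ and $T>2$ with $Td\le R$. Put $V(x)=\frac12\|x-x^*\|^2$ and $\ell=d^2/2$. For $x\in P$ with $V(x)\le\ell$, take $\xi=x-x^*$. The first condition in (4) holds because $x^*\in P$.

Write $p(x^*+t\xi)-Z_0=\alpha_1t+\alpha_2t^2$. The point $x^*+T\xi$ satisfies the constraints active at $x^*$ because $x\in P$. It satisfies the others because $Td\le R$. Therefore $\alpha_1+T\alpha_2\ge0$, and

$$
(T-1)\,\xi^T\nabla p(x)-(T-2)(p(x)-Z_0)=\alpha_1+T\alpha_2\ge0.
$$

Lemma 2 applies with $\delta=(T-2)/(T-1)$. $\square$

The factor $1/2$ is best possible: for small $\epsilon>0$, the function $(1+\epsilon)x-x^2$ on $[0,1]$ has the nonoptimal KKT point $(1+\epsilon)/2$.

For the rest of this section, let $p\in\mathcal V_n$. Reflections $x_i\mapsto1-x_i$, addition of a constant and positive scaling of $p$ preserve our classes and the success probability for given $\Lambda,\beta$. We may therefore assume that the origin is optimal, $Z_0=0$ and $\lambda_0=-2$.

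If a function $q(x)=h^Tx-x^TEx$ is nonnegative on $C$, then

$$
h\ge0,\qquad v^TEv\le\|v\|_\infty\,h^Tv\quad\text{for all }v\ge0. \tag{6}
$$

The first statement is the optimality condition at the origin. The second follows from $q(v/\|v\|_\infty)\ge0$. In particular, $f\ge0$.

For $p\in\mathcal C_n(\kappa)$, put $a=1/\kappa$, $c=1-a$, $E=-\frac12Q-aI$ and $h=f-a\mathbf 1$. Then

$$
p(x)=a\sum_{i=1}^nx_i(1-x_i)+q(x),\qquad q(x)=h^Tx-x^TEx,\qquad 0\preceq E\preceq cI. \tag{7}
$$

The function $q$ is concave and agrees with $p$ at the vertices. It is therefore nonnegative on $C$, and (6) applies to it.

**Lemma 4.** *Under the above normalization, ICDA reaches the origin in one step from every $x^0\le0$. If $p\in\mathcal C_n(\kappa)$, it does so from every $x^0\le\mathbf 1/(2\kappa\Lambda)$.*

**Proof.** By (3), $x^1=0$ exactly when $x^0\le f/(2\Lambda)$. We have $f\ge0$ in general, and $f=h+a\mathbf 1\ge\mathbf 1/\kappa$ in the concave case. $\square$

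The ball of Lemma 3 contains a cube of side about $n^{-1/2}$. Concavity gives a much larger cube. The proof separates the coordinates at a variable height $t$ and penalizes the part above that height more heavily.

**Lemma 5.** *Let $p\in\mathcal C_n(\kappa)$ be normalized as above, and put*

$$
\theta=\frac1{24}\min\Big\{1,\ \max\Big\{n^{-1/3},\Big(\frac a{nc^2}\Big)^{1/4}\Big\}\Big\},
$$

*where the last quotient is $+\infty$ if $c=0$. For every $\Lambda>1$, ICDA succeeds from every $x^0\in[0,\theta]^n$.*

**Proof.** Define

$$
V(x)=\min_{t\ge0}F(x,t),\qquad F(x,t)=\frac t\theta+192\,\|(x-t\mathbf 1)_+\|^2+\frac{\|x\|^2}{n\theta^2}.
$$

The function $F$ is differentiable and jointly convex, so $V$ is convex. On $[0,\theta]^n$ we have $V(x)\le F(x,\theta)\le2$. We verify (4) with $\ell=3$.

Let $x\in C$ satisfy $V(x)\le3$, and let $t$ attain the minimum. Put $v=(x-t\mathbf 1)_+$ and $s=x-v\ge0$. Then

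$$
\|s\|_\infty\le t\le3\theta\le\tfrac18,\qquad \|v\|\le\tfrac18,\qquad \|x\|_\infty\le\tfrac14,\qquad \|s\|^2\le3n\theta^2. \tag{8}
$$

Since $t$ minimizes $F(x,\cdot)$ over $t\ge0$, the vector

$$
\xi=\nabla_xF(x,t)=384\,v+\frac{2x}{n\theta^2}
$$

is a subgradient of $V$ at $x$. It is nonnegative, and $\xi_i=0$ whenever $x_i=0$. Hence $\xi^T\nu\ge0$ for all $\nu\in N_C(x)$.

Applying (6) to $p$ and using (8), we get

$$
x^T\nabla p(x)=f^Tx+x^TQx\ge\tfrac12f^Tx.
$$

Applying (6) to $q$ gives $h^Tv\ge8v^TEv$. Thus, by (7) and (8),

$$
\begin{aligned}
v^T\nabla p(x)&=a\sum_iv_i(1-2x_i)+h^Tv-2v^TEv-2v^TEs\\
&\ge\tfrac a2\mathbf 1^Tv+6v^TEv-2v^TEs.
\end{aligned}
$$

With $H=f^Tx/(n\theta^2)$, these estimates combine to

$$
\xi^T\nabla p(x)\ge H+192\,a\mathbf 1^Tv+2304\,v^TEv-768\,v^TEs.
$$

We claim that

$$
768\,v^TEs\le\tfrac12H+192\,a\mathbf 1^Tv+2304\,v^TEv. \tag{9}
$$

If $t=0$, then $s=0$ and (9) is clear. If $t>0$, then $\partial F/\partial t=0$. This equation and (6) give, respectively,

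$$
192\,a\mathbf 1^Tv=\frac a{2\theta},\qquad s^TEs\le3\theta\,h^Ts\le3n\theta^3H.
$$

By the definition of $\theta$, either $24^3n\theta^3\le1$ or $24^4nc^2\theta^4\le a$. In the first case, $E\succeq0$ yields

$$
768\,v^TEs\le2304\,v^TEv+64\,s^TEs\le2304\,v^TEv+\tfrac12H.
$$

In the second case, $3\cdot96^2nc^2\theta^4\le a/12$. If $c\ge1/2$, the Cauchy–Schwarz inequality and $v^TEv\le c/64$ yield

$$
768\,v^TEs\le96\sqrt{3cn\theta^3H}\le\sqrt{aH/\theta}\le\frac H2+\frac a{2\theta}.
$$

If $c<1/2$, then $a>1/2$, and (8) yields

$$
768\,v^TEs\le768\,c\|v\|\|s\|\le96\,c\,\theta\sqrt{3n}\le\frac1\theta\sqrt{\frac a{12}}\le\frac a{2\theta}.
$$

This proves (9). Since $p(x)\le f^Tx$, we conclude that $\xi^T\nabla p(x)\ge H/2\ge p(x)/(2n\theta^2)$. Lemma 2 completes the proof. $\square$

## 4. Worst-case examples

In the first two examples, we write

$$
N=n-1,\qquad x=(z,w)\in[0,1]^N\times[0,1],\qquad u=\frac1N\sum_{i=1}^Nz_i.
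$$

We denote by $u_k$ the value of $u$ at $\Pi(x^k)$ and by $w_k$ the last coordinate of $x^k$. The projection matters only for $k=0$. In both examples, success forces $u_0$ to be small, which is an unlikely event.

**Lemma 6.** *If $x^0$ is uniform on $[-\beta,1+\beta]^n$ and $t>0$, then $\Pr\{u_0\le t\}\le(e(2\beta+t))^N$.*

**Proof.** Each variable $\exp(-\Pi(z_i^0)/t)$ has expectation at most $2\beta+\int_0^1e^{-y/t}dy\le2\beta+t$. These variables are independent, and their product is at least $e^{-N}$ when $u_0\le t$. Apply Markov's inequality. $\square$

**Example 1.** Let $N^{-1/3}\le a<1$, $G=\sqrt{aN}$ and $\omega=(1-a)/(1+a)$. Minimize over $C$ the function

$$
p(x)=a\sum_{i=1}^nx_i(1-x_i)+\omega\Big[(G^2+2G)u+\tfrac32w-(Gu+w)^2\Big].
$$

The bracket equals $G^2u(1-u)+2Gu(1-w)+w(1-w)+w/2$. Hence the origin is the unique global minimizer. The gradient of $Gu+w$ has squared norm $1+a$, so the eigenvalues of $Q$ are $-2a$ and $-2$. Thus $p\in\mathcal C_n(1/a)$.

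The intuition is as follows. For small $a$, coordinates $z_i$ of size $\theta$ need time about $\theta/a$ to reach zero. Meanwhile they push $w$ upward with force about $\theta\sqrt{aN}$. The variable $w$ is trapped at its wrong end if both the force and its product with the time are large. These two requirements balance at $\theta\approx a\approx N^{-1/3}$.

**Lemma 7.** *In Example 1, suppose that $r=\big(a/(N(1-a)^2)\big)^{1/4}\le1$, and let $\theta\ge6r$.*

*(a) A run with $\tau_k\le\theta/(4a)$ for all $k$ can succeed only if $u_0<4\theta$.*

*(b) A gradient projection sequence $x^{k+1}=\Pi(x^k-\tau_k\nabla p(x^k))$, with $x^0\in C$ and arbitrary $\tau_k>0$, can succeed only if $u_0<2\theta$.*

**Proof.** Since $G\ge1$ and $\omega\le1$, on $C$ we have

$$
\frac{\partial p}{\partial z_i}\le a+\frac{3G^2}N=4a,\qquad
-\frac{\partial p}{\partial w}\ge2\omega Gu+2(a+\omega)\big(w-\tfrac34\big). \tag{10}
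$$

Next, $r\le2a$. For $a\ge1/2$ this follows from $r\le1$. For $a<1/2$ it follows from $(r/a)^4=1/(Na^3(1-a)^2)\le4$. Also $\omega G\ge(1-a)\sqrt{aN}/2=a/(2r^2)$. Consequently,

$$
\omega G\theta\ge\frac{3a}r\ge\frac32,\qquad \omega G\theta\cdot\frac\theta{4a}\ge\frac{\theta^2}{8r^2}>1. \tag{11}
$$

As $a+\omega\le1$, (10) and (11) imply

$$
-\partial p/\partial w\ge2\omega G\theta-\tfrac32\ge\omega G\theta\qquad\text{whenever }u\ge\theta. \tag{12}
$$

(a) Suppose $u_0\ge4\theta$. The scalar projection is monotone and nonexpansive, so (3) and (10) give $u_{k+1}\ge u_k-4a\tau_k$. In particular, $u_1\ge3\theta$. Put $T_k=\tau_1+\dots+\tau_k$. If $T_k<\theta/(4a)$ for all $k$, then $u_k\ge2\theta$ throughout and the run fails.

Otherwise, let $K$ be the first index with $T_K\ge\theta/(4a)$. Then $T_K\le\theta/(2a)$, so $u_{k+1}\ge\theta$ for $1\le k\le K$. For these $k$, (3) and (12) give

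$$
w_{k+1}\ge\min\{1,\ w_k+\tau_k\omega G\theta\}.
$$

Since $w_1\ge0$, (11) yields $w_{K+1}=1$.

From then on, $w$ stays at least $3/4$. Indeed, if $w_k\ge3/4>w_{k+1}$, then (3), (10) and $2\tau_k(a+\omega)<1$ would give

$$
w_{k+1}\ge\tfrac34+2\tau_k(a+\omega)\big(w_{k+1}-\tfrac34\big)>w_{k+1}.
$$

Thus $p(x^k)\ge3\omega/8$ for $k>K$, and the run fails.

(b) Suppose $u_0\ge2\theta$. Again $u_{k+1}\ge u_k-4a\tau_k$. If all partial sums of the step sizes are below $\theta/(4a)$, then $u_k\ge\theta$ throughout and the sequence fails. Otherwise, let $K$ be the first index with $\tau_0+\dots+\tau_K\ge\theta/(4a)$. Then $u_k\ge\theta$ for $k\le K$. The gradient is now evaluated at $x^k$, so (11) and (12) give $w_{K+1}=1$. By (10), $w$ remains equal to $1$. $\square$

**Theorem 1.** *Let $n\ge2$, $1\le\kappa\le\infty$, $\Lambda>1$ and $\beta\ge0$. Put*

$$
\rho=\min\Big\{1,\ \max\Big\{n^{-1/3},\ \Big(\frac{\kappa}{n(\kappa-1)^2}\Big)^{1/4},\ \frac1{\kappa\Lambda},\ \beta\Big\}\Big\},
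$$

*where the second term of the maximum is $+\infty$ for $\kappa=1$ and $0$ for $\kappa=\infty$. Then*

$$
(\rho/72)^n\le S(\mathcal C_n(\kappa),\Lambda,\beta)\le(160\rho)^n.
$$

*The upper bound remains valid if the dual parameter is chosen anew in $[\Lambda|\lambda_0|,\infty)$ at each iteration, with full knowledge of $p$ and $x^0$.*

**Proof.** If $\beta\le1$, Lemmas 4 and 5 give a cube of successful starts with side at least $\rho/24$, inside a sampling box of side at most $3$. If $\beta>1$, the successful cube $[-\beta,0]^n$ has probability at least $3^{-n}$. This proves the lower bound.

For the upper bound we may assume $\rho<1/2$. Then $N\ge8$, $\kappa>1$, and all four terms in the maximum are at most $\rho$. Take Example 1 with $a=\max\{1/\kappa,N^{-1/3}\}$. It belongs to $\mathcal C_n(\kappa)$. We claim that

$$
r\le2\rho,\qquad a/\Lambda\le2\rho.
$$

If $a=1/\kappa$, then $r\le(n/N)^{1/4}\rho$ and $a/\Lambda\le\rho$. If $a=N^{-1/3}$, then $a\le1/2$, $a\le(9/8)^{1/3}\rho$ and $r=a/\sqrt{1-a}\le\sqrt2\,a$. The claim holds in both cases.

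Lemma 7(a) therefore applies with $\theta=12\rho$ to every run with $\tau_k\le1/(2\Lambda)$. By Lemma 6, the success probability is at most

$$
(50e\rho)^{n-1}\le(136\rho)^{n-1}\le n^{1/3}(136\rho)^n\le(160\rho)^n.
$$

Here we used $\rho\ge n^{-1/3}$ and $n^{1/3}\le1.14^n$. $\square$

A single positive eigenvalue changes the exponent from $1/3$ to $1/2$.

**Example 2.** Let $0<\epsilon\le\sqrt N$. Minimize over $C$ the multilinear function

$$
p(x)=\sqrt N\,u(1-w)+\epsilon w\big(1-\tfrac12u\big).
$$

The origin is the unique global minimizer, and $\max_Cp=\sqrt N$. The nonzero eigenvalues of $Q$ are $\pm(1+\epsilon/(2\sqrt N))$, so every run has $\tau_k<1$.

**Lemma 8.** *In Example 2, let $D=\{x\in C\mid\sqrt N\,u+w\ge1+\epsilon\}$. No run leaves $D$ after entering it, and $p\ge\epsilon/2$ on $D$. If $\sqrt N\,u_0\ge2+\epsilon$, then $x^1\in D$.*

**Proof.** Put $s=\sqrt N\,u$. On $C$ we have $\partial p/\partial z_i\le(1-w)/\sqrt N$ and $-\partial p/\partial w\ge s-\epsilon$. By (3),

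$$
s_{k+1}\ge s_k-\tau_k(1-w_{k+1}),\qquad w_{k+1}\ge\min\{1,\ w_k+\tau_k(s_{k+1}-\epsilon)\}. \tag{13}
$$

Let $d_k=s_k+w_k-1-\epsilon$, and suppose $x^k\in D$. If $w_{k+1}=1$, then $d_{k+1}\ge d_k\ge0$. Otherwise, adding the inequalities in (13) gives $(1-\tau_k)d_{k+1}\ge d_k\ge0$. In both cases $x^{k+1}\in D$.

On $D$ we have $s\ge\epsilon$, so $p\ge\epsilon(1-w)+\epsilon w/2\ge\epsilon/2$. Finally, (13) gives $s_1\ge s_0-1$, which proves the last assertion. $\square$

**Theorem 2.** *Let $n\ge2$, $\Lambda>1$, $\beta\ge0$ and $\rho'=\min\{1,\max\{n^{-1/2},\beta\}\}$. Then*

$$
(\rho'/6)^n\le S(\mathcal V_n,\Lambda,\beta)\le(21\rho')^n.
$$

*The upper bound holds on one multilinear instance, simultaneously for all runs.*

**Proof.** Normalize the optimal vertex to be the origin. Lemma 3 with $R=1$ shows that all starts in $[0,1/(2\sqrt n))^n$ succeed. Lemma 4 shows the same for $[-\beta,0]^n$. The lower bound follows as in Theorem 1.

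For the upper bound, assume $\rho'<1$ and take Example 2 with $\epsilon=1$. By Lemma 8, success requires $u_0<3/\sqrt N\le3\sqrt2\,\rho'$. By Lemma 6, this event has probability at most

$$
(17\rho')^{n-1}\le n^{1/2}(17\rho')^n\le(21\rho')^n.\qquad\square
$$

The effect is visible in moderate dimensions. By Lemma 8, the successful feasible starts of Example 2 lie in a simplex of volume $(1+\epsilon)^nN^{N/2}/n!$. For $n=101$ and $\epsilon=0.1$, this is less than $2\cdot10^{-56}$. Guessing a vertex at random succeeds with probability $2^{-101}>3\cdot10^{-31}$.

Without an optimal vertex, the radius $R$ of Lemma 3 can be arbitrarily small. The last example shows that no choice of starting distribution compensates for this.

**Example 3.** Fix $u^*\in[\frac14,\frac34]$ and $\epsilon\in(0,\frac14]$. Choose $\gamma\in(0,\frac12]$ so small that, with $\delta=\gamma\epsilon/20$,

$$
7+\log_2(2/\delta)\le\epsilon/(4\gamma). \tag{14}
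$$

The variables are now $(u,y,w,w')\in[0,1]^4$, and subscripts denote their values at $x^k$. With $v=u-u^*$, minimize

$$
\begin{aligned}
p={}&\tfrac\gamma2v^2-\gamma v(w-w')+\tfrac12(y^2+w^2+w'^2)\\
&+2(yw+yw'+ww')-\delta\big(\tfrac32y+w+w'\big).
\end{aligned}
$$

Put $W=w+w'$ and $Y=y+\frac23W$. The first two terms of $p$ sum to at least $-W^2/4$. Hence

$$
p\ge\tfrac12y^2+2yW+\tfrac14W^2-\tfrac32\delta Y\ge\tfrac12Y^2-\tfrac32\delta Y+\tfrac1{36}W^2\ge-\tfrac98\delta^2.
$$

Equality requires $W=0$ and $y=\frac32\delta$, and then $v=0$. Thus $(u^*,\frac32\delta,0,0)$ is the unique global minimizer. The direction $(0,1,-1,0)$ shows that $\lambda_0\le-1$, so every run has $\tau_k<1$.

**Lemma 9.** *In Example 3, no run succeeds from a point $x^0\in R^4$ with $|u_0-u^*|\ge\epsilon$.*

**Proof.** Replacing $u,u^*$ by $1-u,1-u^*$ and exchanging $w,w'$ if necessary, we may assume $v_0\ge\epsilon$. The partial derivatives are

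$$
\begin{aligned}
p_u&=\gamma(v-w+w'),& p_y&=y+2w+2w'-\tfrac32\delta,\\
p_w&=w+2y+2w'-\delta-\gamma v,\qquad& p_{w'}&=w'+2y+2w-\delta+\gamma v.
\end{aligned}
$$

We first show that the set

$$
D=\{x\in C\mid v\ge0,\ y=w'=0,\ w\ge\delta\}
$$

is invariant. Let $x^k\in D$, and let $\hat x$ solve (2) restricted to the face $y=w'=0$. It satisfies (3) in the coordinates $u$ and $w$.

If $\hat v<0$, then $p_u(\hat x)<0$ and (3) gives $\hat v\ge v_k\ge0$, a contradiction. If $\hat w<\delta$, then $p_w(\hat x)<0$ and (3) gives $\hat w\ge w_k\ge\delta$, again a contradiction. So $\hat x\in D$. On $D$, both $p_y$ and $p_{w'}$ are positive. Hence $\hat x$ satisfies all of (3), and $x^{k+1}=\hat x$.

The compact set $D$ excludes the minimizer, so a run that enters $D$ fails.

Put $t_k=\tau_0+\dots+\tau_{k-1}$ and call this the time. Since $p_u\le2\gamma$, we have $v_k\ge\epsilon-2\gamma t_k$. Therefore

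$$
\gamma v_k\ge10\delta\qquad\text{as long as }t_k\le\epsilon/(4\gamma). \tag{15}
$$

If the time never exceeds $\epsilon/(4\gamma)$, the run fails. Suppose it does exceed this value.

We use a consequence of (3). Let $\mu\in(0,1)$, and let $\zeta$ be a coordinate with $p_\zeta(x^{k+1})\ge\zeta_{k+1}-\mu$. Then

$$
(\zeta_{k+1}-\mu)_+\le\frac{(\zeta_k-\mu)_+}{1+\tau_k}\le2^{-\tau_k}(\zeta_k-\mu)_+.
$$

If instead $p_\zeta(x^{k+1})\le\zeta_{k+1}-\mu$, the same estimate holds for $(\mu-\zeta)_+$. Starting from the feasible point $x^1$, the run passes through three phases. The bounds reached in each phase persist while (15) applies.

1. We have $p_y\ge y-\frac32\delta$ and $p_{w'}\ge w'-\frac32\delta$. After additional time $\log_2(2/\delta)$, both $y$ and $w'$ are at most $2\delta$.
2. Now $p_w\le w-3\delta$. After additional time $2$, we have $w\ge2\delta$.
3. Now $p_y,p_{w'}\ge2\delta$. After additional time $1$, we have $y=w'=0$.

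We have $t_1<1$, and each phase overshoots its stated duration by less than $1$. All phases therefore finish before time $7+\log_2(2/\delta)$. By (14), condition (15) applies throughout. The run ends the third phase in $D$. $\square$

**Theorem 3.** *Let $n\ge4$ and $\eta>0$, and let $x^0$ have any fixed probability distribution on $R^n$. There is an instance of (BQP) with a unique global minimizer such that, with probability at least $1-\eta$, no run from $x^0$ succeeds.*

**Proof.** Choose $u^*\in[\frac14,\frac34]$ that is not an atom of the distribution of the first coordinate $u_0$. Then choose $\epsilon\in(0,\frac14]$ with $\Pr\{|u_0-u^*|<\epsilon\}\le\eta$. Add $x_5+\dots+x_n$ to the objective of Example 3. This changes neither $\lambda_0$ nor the evolution of the first four coordinates, so Lemma 9 applies. $\square$

## 5. Discussion and concluding remarks

Theorem 1 describes the worst-case effect of the two quantities varied in the experiments of [11].

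The dual parameter enters only through $1/(\kappa\Lambda)$. A smaller parameter never lowers the worst-case order, and it can raise that order greatly on well-conditioned problems. Once $\kappa\ge n^{1/3}$, its effect is at most a factor $e^{O(n)}$.

The sampling box enters through $\beta$. Any fixed $\beta>0$ gives success probability $e^{-O(n)}$ on $\mathcal V_n$, so the ability of ICDA to accept infeasible starts is valuable. With $\beta=0$, the expected number of independent starts can be $n^{n/3}e^{-O(n)}$ on concave problems and $n^{n/2}e^{-O(n)}$ on multilinear ones. Both kinds of problem can be solved by comparing $2^n$ vertices.

The proposed advantage of large steps over gradient steps can also be made precise.

**Corollary 1.** *Fix $1<\kappa<\infty$ and $\Lambda>1$. For all sufficiently large $n$, there is an instance in $\mathcal C_n(\kappa)$ with the following properties under a uniform start in $C$. ICDA succeeds with probability at least $(2\kappa\Lambda)^{-n}$. Gradient projection, under any rule for choosing positive step sizes, succeeds with probability at most*

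$$
\left(33\Big(\frac{\kappa}{(n-1)(\kappa-1)^2}\Big)^{1/4}\right)^{n-1}=n^{-n/4}e^{O(n)}.
$$

**Proof.** Take Example 1 with $a=1/\kappa$ and $n$ so large that $N\ge\kappa^3$ and $r\le1$. Lemma 4 gives the first bound. Lemma 7(b) with $\theta=6r$ and Lemma 6 give the second, since $12e<33$. $\square$

The failures in Example 2 are not caused by near ties between objective values. Call a feasible point *$\alpha$-optimal* if $p(x)-Z_0<\alpha(\max_Cp-Z_0)$.

**Corollary 2.** *Let $(n-1)^{-1/2}\le\alpha\le1/2$, and let $x^0$ be uniform on $C$. For every instance of (BQP), $x^0$ itself is $\alpha$-optimal with probability at least $(\alpha/4)^n$. There is a multilinear instance on which all starts from which some run reaches an $\alpha$-optimal point lie in a set of probability at most $(4e\alpha)^{n-1}$.*

**Proof.** Let $x^*$ be optimal, let $x\in C$, and put $\phi(t)=p(x^*+t(x-x^*))-Z_0$. Quadratic interpolation gives

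$$
\phi(t)=4t(1-t)\phi(\tfrac12)+t(2t-1)\phi(1)<4t\,(\max_Cp-Z_0)\qquad(0<t\le\tfrac12).
$$

Thus every point of $x^*+\frac\alpha4(C-x^*)$ is $\alpha$-optimal.

For the second assertion, take Example 2 with $\epsilon=2\alpha\sqrt N$. By Lemma 8, reaching an $\alpha$-optimal point requires $u_0<2/\sqrt N+2\alpha\le4\alpha$. Apply Lemma 6. $\square$

In this range of accuracies, therefore, running ICDA improves on plain random sampling by at most a factor $e^{O(n)}$ in the worst case.

All our bounds concern the worst case, and their numerical constants have not been optimized. Three questions remain open: (i) the limits, if they exist, of $n^{1/3}S(\mathcal C_n(\infty),\Lambda,0)^{1/n}$ and $n^{1/2}S(\mathcal V_n,\Lambda,0)^{1/n}$; (ii) the counterpart of Corollary 2 for concave objectives; and (iii) the corresponding exponents on other structured domains, such as products of simplices.
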